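# Limits of Projection-based Debiasing of the Lasso with Strong Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias reducing projection (BRP) estimator of Yi and Zhang debiases the Lasso along a direction computed from the design and the set of strong signals. Its theory requires the sparsity $s$ to satisfy $s\log p=o(\sqrt n)$. We study how far this can be relaxed when the support is known and every nonzero coefficient is at least the noise level, a case that minimax lower bounds do not cover. We assume Gaussian data, an unknown covariance matrix with bounded spectrum, a polynomial dimension $p\ge n^2$, and a Lasso penalty equal to a large enough multiple of $\sqrt{\log p/n}$. For every $\theta\in(1/2,1)$ and a large enough fixed condition number, no direction computed from the design and the support gives a valid root-$n$ interval at sparsity $n^\theta$. The proof constructs designs in which the signs of $m$ signals decide which of $m^M$ inactive variables the Lasso selects, for any fixed $M$. If the direction may also use the signs and the noise level, then $s\log p=o(n)$ suffices. Under an irrepresentable condition, BRP with fixed tuning constants has the sharp threshold $s\log p\asymp n^{2/3}$, while directions computed from the design alone remain limited to the exponent $1/2$.

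**Keywords:** Confidence interval, Debiased Lasso, False discoveries, Irrepresentable condition, Lower bound.

## 1 Introduction

The debiased Lasso corrects one coordinate of the Lasso by projecting the residual on a suitable direction. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) computed this direction from the design and proved asymptotic normality when $s\log p=o(\sqrt n)$. Cai and Guo (2017) showed that this order of sparsity is the limit for root-$n$ intervals when the design covariance is unknown. Xie and Huang (2026) and Gu et al. (2026) obtained related lower bounds for general loadings and general nuisance classes. The least favorable sparse vectors in this literature have coefficients too small to be located.

More is possible with further structure. Javanmard and Montanari (2018) and Bellec and Zhang (2022) allowed larger $s$ when the covariance is known or has a sparse inverse. Li (2020) used a bootstrap correction to exploit strong signals under an incoherence condition. Yi and Zhang (2022) proposed to let the direction depend on the set of strong signals. Their BRP estimator keeps the Lasso as the preliminary fit and gives that set its own weight in a quadratic program. Their modified estimator (MBRP) imposes exact orthogonality to the set and also replaces the Lasso by a least squares refit. They proved a smaller bias bound for MBRP. For BRP, their evidence of improvement is numerical.

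This leaves open whether BRP, or a better program with the same inputs, tolerates many more than $\sqrt n$ strong signals. We obtain three results.

(i) Over Gaussian designs with bounded spectrum, no direction computed from the design and the exact support raises the exponent $1/2$ for all condition numbers. The direction may be any measurable function of these inputs.

(ii) Knowing the signs of the signals and the noise level raises the exponent to $1$.

(iii) Under an irrepresentable condition, BRP with fixed tuning constants has exponent exactly $2/3$. It then outperforms every direction computed from the design alone.

The main result is (i). Shrinkage of strong signals is known to produce false selections that depend on the signs (Zhao and Yu, 2006; Su et al., 2017). For a well-conditioned design and a fixed coefficient vector there are only $O(s)$ of them (Bickel et al., 2009), so one might hope to list all candidates in advance and project them out. We show that, as the signs vary, the number of candidates can be any power of $s$. The false selections then behave like weak signals at unknown locations. We correlate them with the covariate of interest at an undetectable level, an idea taken from Ren et al. (2015) and Cai and Guo (2017).

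Section 2 defines the procedures. Section 3 gives the construction, the lower bound and the result on signs. Section 4 treats irrepresentable designs, and Section 5 concludes. All proofs are in Section 6.

We write $\|\cdot\|$ for the Euclidean or operator norm and $L=\log p$. For $F\subseteq[p]$, $\mathbf X_F$ consists of the columns in $F$, $P_F$ is the projection on their span, and $P_F^\perp=I-P_F$. The extreme singular values of a matrix are $s_{\min}$ and $s_{\max}$. Constants $C$ do not depend on $n$, $p$ or $s$. "With high probability" means with probability tending to one, uniformly over the parameters considered.

## 2 Projection-based estimators

### 2.1 Model

Consider $Y=\mathbf X\beta+\epsilon$ with $\mathbf X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$. The target is $\beta_1$, the support of $\beta$ is $S$, and the noise level is normalized to one. The preliminary estimator is
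$$\hat\beta\in\operatorname*{argmin}_{y}\Big\{\frac1{2n}\|Y-\mathbf Xy\|^2+\lambda\|y\|_1\Big\}.$$
The following assumptions hold throughout.

**Assumption 1.** The rows of $\mathbf X$ are i.i.d. $N(0,\Sigma)$, and $\epsilon\sim N(0,I_n)$ is independent of $\mathbf X$.

**Assumption 2.** $p\ge n$, $s\ge1$, $sL=o(n)$, and $\lambda=c_\lambda\sqrt{L/n}$ for a constant $c_\lambda\ge20$.

Let $\Theta(s,\kappa)$ be the set of $(\beta,\Sigma)$ such that $|S|\le s$, $|\beta_l|\ge1$ for $l\in S$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Let $\Theta_{\rm irr}(s,\kappa)$ be the subset satisfying the irrepresentable condition
$$\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_S)\|_\infty\le2/3.$$

### 2.2 Rules for the direction

For $v\in\mathbb R^n$ with $v^\top X_1=n$, define
$$\tilde\beta_1(v)=\hat\beta_1+\frac{v^\top(Y-\mathbf X\hat\beta)}n=\beta_1+\frac{v^\top\epsilon}n+R(v),\tag{1}$$
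where $R(v)=n^{-1}v^\top\mathbf X_{-1}(\beta_{-1}-\hat\beta_{-1})$. With $\hat\sigma^2=\|Y-\mathbf X\hat\beta\|^2/n$ and a fixed $\alpha\in(0,1)$, the associated interval is
$$\mathrm{CI}(v)=\tilde\beta_1(v)\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\|v\|/n.$$

We call $v$ a *design rule* if it is a measurable function of $\mathbf X$, a *support rule* if it is a function of $(\mathbf X,S)$, and a *sign rule* if it is a function of $(\mathbf X,\operatorname{sign}\beta)$. All rules may use $\lambda$ and the noise level. A rule is *valid* on a class if, uniformly on that class, the coverage tends to $1-\alpha$ and $\|v\|^2/n=O_p(1)$.

For a surrogate set $\mathcal A_1\subseteq[p]\setminus\{1\}$, let $\mathcal A_2$ contain the other nuisance coordinates. The program of Yi and Zhang (2022) is
$$\min_{v^\top X_1=n}J(v),\qquad J(v)=\frac nL\big(C_1u_1^2+C_2u_2^2\big)+\frac{\|v\|^2}n,\qquad u_i=\frac{\|\mathbf X_{\mathcal A_i}^\top v\|_\infty}n.\tag{2}$$
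By BRP we mean its solution for fixed $C_1,C_2>0$ and the ideal surrogate set $\mathcal A_1=S\setminus\{1\}$. This is a support rule. Taking $\mathcal A_1=\emptyset$ gives a design rule. Their Corollary 1 gives asymptotic normality for both when $sL=o(\sqrt n)$ and $c_\lambda$ is large enough.

## 3 A lower bound for all support rules

### 3.1 Signs as addresses

**Proposition 1.** For every integer $M\ge2$ there is an integer $h\ge16$ with the following property. Let $q=h^M$, $T\ge1$, $m=h^T$ and $r=m^M$. There is a covariance matrix $\Gamma$ of dimension at most $2r$, with eigenvalues in $[1/2,q]$ and diagonal entries at most $2$. Its coordinates include a set $V_0$ of size $m$ and a disjoint set of $r$ *leaves*. For each leaf $c$ there is a vector $x^c$ with entries in $\{0,\pm1\}$ and support $F^c\supset V_0$, $|F^c|\le2m$, such that

1. $x^c$ equals $1$ at $c$ and $0$ at all other leaves;
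2. $\Gamma x^c=x^c$ on $V_0$, and $\Gamma x^c=-x^c$ on $F^c\setminus V_0$;
3. the entries of $\Gamma x^c$ outside $F^c$ have modulus at most $1/2$.

Suppose that $\beta$ has support $V_0$, the signs of $x^c$, and magnitudes above $\lambda$. Properties 2 and 3 are the optimality conditions showing that the population Lasso equals $\beta-\lambda x^c$. It selects the leaf $c$ and no other leaf. Thus each of $m^M$ variables can be made a false selection by changing only the signs of $m$ signals.

### 3.2 The lower bound

**Theorem 1.** Fix $\eta\in(0,1/12)$. Suppose that $n^{1/2+2\eta}\le s\le n^{2/3}$ and $p\ge s^3$, and put $a_n=s/n^{1+\eta}$.

(a) There is $\kappa$, depending only on $\eta$, such that every sequence of support rules satisfies
$$\inf_{\Theta(s,\kappa)}\mathsf P\big\{\beta_1\in\mathrm{CI}(v)\text{ and }\mathrm{length}(\mathrm{CI}(v))\le a_n\big\}\to0.\tag{3}$$

(b) For design rules, (3) holds with the infimum over $\Theta_{\rm irr}(s,\kappa)$, for every $\kappa>1$.

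Since $a_n\ge n^{-1/2+\eta}$, any such rule with intervals of length $O_p(n^{-1/2})$ has worst-case coverage tending to zero. The classes increase with $s$, so for $p\ge n^2$ this conclusion extends to $s>n^{2/3}$. The examples satisfy Assumptions 1–5 of Yi and Zhang (2022) and have no weak signals. Hence no change to the objective (2) can improve the exponent in their Assumption 6.

**Remark 1.** Theorem 1 concerns a class of procedures and is not a minimax bound. Least squares on $S\cup\{1\}$ is root-$n$ consistent here, and MBRP with the ideal surrogate set has zero bias. The direction of MBRP is a support rule. Its improved bias bound therefore depends on the refit, and exact orthogonality alone cannot provide it.

**Remark 2.** The prior in the proof does not depend on the rule. By a union bound, the theorem covers any response-based choice among a fixed finite number of rules, such as bootstrap tuning on a fixed grid. It also covers a surrogate set that equals $S$ with high probability. It makes no claim about inconsistent surrogate sets. The proof is unchanged if the correction to $\hat\beta_1$ in (1) is multiplied by an $O_p(1)$ factor, such as the degrees-of-freedom adjustment of Bellec and Zhang (2022).

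### 3.3 The signs suffice

**Theorem 2.** For every $\kappa\ge1$ and $c_\lambda\ge10\sqrt\kappa$, there is a sign rule that is valid on $\Theta(s,\kappa)$ and has $R(v)=0$ with high probability.

The only rate condition here is $sL=o(n)$. The rule uses the signs to predict a set of $O(s)$ variables containing the Lasso support, and projects that set out.

## 4 The BRP estimator under the irrepresentable condition

Comparing the solution of (2) with a feasible point gives $u_1,u_2=O_p(\sqrt{L/n})$, which is the bound used by Yi and Zhang (2022). The optimality conditions give a smaller bound on $u_1$.

**Proposition 2.** Fix $\kappa$, $C_1$ and $C_2$, and let the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. With high probability, for every $\mathcal A_1$, the solution of (2) satisfies
$$\|v\|^2\le Cn,\qquad u_2\le C\sqrt{L/n},\qquad u_1\le C\sqrt{|\mathcal A_1|}\,L/n.$$

**Theorem 3.** Fix $C_1,C_2>0$.

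(a) If $c_\lambda\ge10\sqrt\kappa$, then BRP satisfies $\sqrt nR(v)=O_p\{(sL)^{3/2}/n\}$ uniformly on $\Theta_{\rm irr}(s,\kappa)$. It is valid on this class when $sL=o(n^{2/3})$.

(b) There is $\kappa=\kappa(C_1,C_2)$ such that, if $sL/n^{2/3}\to\infty$, some sequence in $\Theta_{\rm irr}(s,\kappa)$ has
$$\sqrt nR(v)\ge\frac{c_\lambda}{5C_1}\,\frac{(sL)^{3/2}}n$$
with high probability. The coverage of BRP tends to zero along this sequence.

**Remark 3.** Bellec and Zhang (2022) found the exponent $2/3$ for the unadjusted debiased Lasso with known $\Sigma$. Here $\Sigma$ is unknown, its inverse need not be sparse, and the exponent comes from the finite weight $C_1$. For $c_\lambda\ge10\sqrt\kappa$, the support rule $v\propto P^\perp_{S\setminus\{1\}}X_1$ has $R(v)=0$ with high probability on $\Theta_{\rm irr}(s,\kappa)$, by Lemma 1 below, and is valid there.

## 5 Concluding remark

Let $p=\lceil n^a\rceil$ with $a\ge2$, and $s=\lfloor n^\theta\rfloor$. Table 1 gives the supremum of the $\theta<1$ for which the family contains a valid rule for every fixed $\kappa$, when $c_\lambda\ge\max(20,10\sqrt\kappa)$.

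| Family | $\Theta_{\rm irr}(s,\kappa)$ | $\Theta(s,\kappa)$ |
|---|---|---|
| Design rules | $1/2$ | $1/2$ |
| BRP with given $C_1,C_2$ | $2/3$ | $1/2$ |
| Support rules | $1$ | $1/2$ |
| Sign rules | $1$ | $1$ |

Table 1: Critical sparsity exponents for debiasing the Lasso with strong signals.

Two questions remain open.

- The condition number in Theorem 1(a) grows as $\eta\to0$. We do not determine the exponent of support rules for one given $\kappa$.
- We do not cover small penalties, such as those cross-validation may select.

## 6 Technical details

### 6.1 Preliminaries

Let $G$ be an $n\times f$ standard Gaussian matrix with $1\le f\le n/4$. Its singular values lie within $\sqrt n\pm(\sqrt f+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). For $t\ge1$ and large $n$,
$$\mathsf P\{1/s_{\min}(G)\ge te\sqrt n/(n-f+1)\}\le t^{-(n-f)}$$
(Halko et al., 2011, Proposition 10.4). Consequently, for $W=G^\top G/n$ and large $n$,
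$$\|W\|,\quad\|W^{-1}\|,\quad\sqrt{n/f}\,\|W^{-1}-I\|\quad\text{have bounded moments of each fixed order.}\tag{4}$$

By Raskutti et al. (2010, Theorem 1), with high probability,
$$\frac{\|\mathbf Xy\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}y\|-9\sqrt{\max_l\Sigma_{ll}\,L/n}\,\|y\|_1\quad\text{for all }y.\tag{5}$$
If $c_\lambda^2\ge100\max_l\Sigma_{ll}$, then $\|\mathbf X^\top\epsilon\|_\infty\le n\lambda/2$ with high probability. On that event, $\delta=\hat\beta-\beta$ satisfies the basic inequalities $\|\mathbf X\delta\|^2\le3n\lambda\|\delta_S\|_1$ and $\|\delta\|_1\le4\|\delta_S\|_1$. With (5), these give
$$\|\delta\|\le C\lambda\sqrt s,\qquad\|\delta\|_1\le C\lambda s,\qquad\|\mathbf X\delta\|\le C\lambda\sqrt{ns}.\tag{6}$$
In particular, $\hat\sigma\to1$ in probability.

For every rule, $v^\top\epsilon/\|v\|$ is standard normal and $\|v\|\ge n/\|X_1\|$. A rule is therefore valid if $\|v\|^2=O_p(n)$ and $\sqrt nR(v)=o_p(1)$ uniformly.

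The next lemma applies the primal-dual witness argument of Wainwright (2009) to a set that may contain false selections.

**Lemma 1.** Let $(\beta,\Sigma)\in\Theta(s,\kappa)$ and $F\supseteq S$ with $|F|\le2s$. Let $z\in\{\pm1\}^F$ satisfy $z_S=\operatorname{sign}(\beta_S)$, and put $d=\Sigma_{FF}^{-1}z$. Suppose that
$$\|\Sigma_{F^cF}d\|_\infty\le\tfrac23,\qquad z_ld_l\le-\tfrac12\ \ (l\in F\setminus S),\qquad c_\lambda^2\ge100\max\{\max_l\Sigma_{ll},\|\Sigma_{FF}^{-1}\|\},$$
where $F^c$ here denotes the complement of $F$. Define
$$\hat d=n(\mathbf X_F^\top\mathbf X_F)^{-1}z,\qquad Q=\mathbf X_F\hat d,\qquad\zeta=(\mathbf X_F^\top\mathbf X_F)^{-1}\mathbf X_F^\top\epsilon.$$

(a) For all $l\in F$, $|\hat d_l-d_l|\le\xi\sqrt{s/n}\,(|d_l|+\sqrt L)$, where $\xi$ has bounded moments of each fixed order.

(b) With high probability, the Lasso is unique, has support $F$, and satisfies
$$\hat\beta_F=\beta_F+\zeta-\lambda\hat d,\qquad Y-\mathbf X\hat\beta=P_F^\perp\epsilon+\lambda Q.\tag{7}$$

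*Proof of Lemma 1.* Put $W=n^{-1}\Sigma_{FF}^{-1/2}\mathbf X_F^\top\mathbf X_F\Sigma_{FF}^{-1/2}$ and $y=\Sigma_{FF}^{-1/2}z$. By rotational invariance,
$$(W^{-1}-I)y=t_1y+t_2\|y\|U,$$
where $|t_1|,|t_2|\le\|W^{-1}-I\|$ and $U$ is uniform on the unit sphere of $y^\perp$. The second term is absent if $|F|\le1$. Thus $\hat d-d=t_1d+t_2\|y\|\Sigma_{FF}^{-1/2}U$. The coordinates of $\|y\|\Sigma_{FF}^{-1/2}U$ have bounded sub-Gaussian norms, so their largest modulus divided by $\sqrt L$ has bounded moments. Part (a) follows from (4) and Hölder's inequality.

For (b), take (7) as a candidate, with zeros outside $F$. Given $\mathbf X$, each $\zeta_l$ and each $X_l^\top P_F^\perp\epsilon/n$ is centered normal. With high probability all their variances are at most $1.1c_\lambda^2/(100n)$, and a union bound makes all their moduli at most $\lambda/5$.

For $l\notin F$, given $\mathbf X_F$, the variable $X_l^\top Q/n$ is normal with mean $\Sigma_{lF}d$ and variance at most $\kappa\|Q\|^2/n^2=O_p(s/n)$. The candidate residual therefore satisfies
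$$\max_{l\notin F}\frac{|X_l^\top(P_F^\perp\epsilon+\lambda Q)|}{n\lambda}\le\frac15+\frac23+o_p(1).$$
On $F$, we have $\mathbf X_F^\top(P_F^\perp\epsilon+\lambda Q)=n\lambda z$.

The candidate has sign $z_l$ on $S$, because $|\beta_l|\ge1$ and $\lambda\|\hat d\|=o_p(1)$. It has sign $z_l$ on $F\setminus S$ by (a), since $z_ld_l\le-1/2$ and $|\zeta_l|\le\lambda/5$. Hence the optimality conditions hold, strictly outside $F$. As $\mathbf X_F$ has full rank, the solution is unique. ♢

### 6.2 Technical details in Section 3

*Proof of Proposition 1.* Choose $h\ge16$ with $h^{2M}e^{-h/32}<1$. By Hoeffding's inequality and a union bound, there are $\phi_1,\dots,\phi_q\in\{\pm1\}^h$ with $|\phi_j^\top\phi_k|\le h/4$ for $j\ne k$.

The coordinates form disjoint levels $V_t=[q]^t\times[h]^{T-t}$, $0\le t\le T$, and the leaves are $V_T=[q]^T$. There are at most $2q^T=2r$ coordinates. Let $\Lambda$ be the coordinate projection on $V_T$. Define $N$ by $Ny=0$ on $V_T$ and, for $1\le t\le T$,
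$$(Ny)(c_1,\dots,c_{t-1};i_t,\dots,i_T)=\sum_{j=1}^q\phi_j(i_t)\,y(c_1,\dots,c_{t-1},j;i_{t+1},\dots,i_T).$$
Apart from zero rows and columns, $N$ is a direct sum of copies of an $h\times q$ sign matrix, so $\|N\|\le\sqrt{hq}$. Put $\nu=4/h\le1/4$ and
$$B=I-\nu(N+\Lambda),\qquad\Gamma=\frac{B^\top B}{2(1-\nu)}+\frac{I+\nu\Lambda}2.$$
Then $\Gamma\succeq I/2$. Since $\|B\|\le1+\sqrt q$ and $q\ge256$, we have $\|\Gamma\|\le\frac23(1+\sqrt q)^2+\frac58\le q$. Each column of $B$ has squared norm at most $1+\nu^2h\le2$, so $\Gamma_{ll}\le\frac43+\frac58<2$.

Fix $c\in[q]^T$. Let $x^{(t)}$ be supported on $\{(c_1,\dots,c_t)\}\times[h]^{T-t}\subseteq V_t$, with entries $\prod_{k>t}\phi_{c_k}(i_k)$. Put $x=x^c=\sum_{t=0}^Tx^{(t)}$. Its support contains $V_0$ and has at most $2m$ elements, and property 1 holds.

We have $Nx^{(0)}=0$ and $Nx^{(t)}=x^{(t-1)}$ for $t\ge1$. Thus $(N+\Lambda)x=x$ and $Bx=(1-\nu)x$. Also $N^\top x^{(T)}=0$ and
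$$N^\top x^{(t-1)}=hx^{(t)}+y^{(t)},\qquad1\le t\le T.$$
Here $y^{(t)}$ is supported on the coordinates of $V_t$ with prefix $(c_1,\dots,c_{t-1},j)$, $j\ne c_t$, where its entries are $\pm\phi_j^\top\phi_{c_t}$. It follows that
$$\Gamma x=\frac12\big(B^\top x+x+\nu\Lambda x\big)=x^{(0)}-\sum_{t\ge1}x^{(t)}-\frac2h\sum_{t\ge1}y^{(t)}.$$
This gives properties 2 and 3. ♢

*Proof of Theorem 1.* We prove both parts together, in five steps.

**Step 1: the prior.** For (a), apply Proposition 1 with $M=\lceil3/\eta\rceil$ and the least $T$ such that $r\ge s^2$. Put $S^c=V_0$ for each leaf $c$. In this proof a superscript $c$ always indexes a leaf. We have $r<qs^2$ and $s^{2/M}\le m\le hs^{2/M}$.

For (b), take $r=s^2$, $m=1$ and $\Gamma=I_r$. Call every coordinate a leaf, and put $x^c=e_c$ and $S^c=F^c=\{c\}$. Properties 1–3 then hold with $S^c$ in place of $V_0$.

Let $K=\lfloor(s-1)/m\rfloor$. In both cases, for large $n$,
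$$m^{3/2}=o(n^\eta),\quad K/\sqrt n\to\infty,\quad Km^2\le n,\quad K^2m\le r,\quad1+K\dim\Gamma\le p.\tag{8}$$

Draw independent labels $(c_b,\omega_b)$, $1\le b\le K$, uniformly from the pairs of a leaf and a sign. Put $x_b=\omega_bx^{c_b}$ and $g_b=\omega_be_{c_b}/\sqrt n$. Independently, draw $D\sim N(0,I_n)$ and matrices $Z_1,\dots,Z_K$ with i.i.d. $N(0,\Gamma)$ rows. Set
$$\mathbf X=\big(D,\ Z_1+Dg_1^\top,\ \dots,\ Z_K+Dg_K^\top,\ \text{independent standard normal columns}\big).$$
Let $\beta_1=1$, let $\beta$ equal $x_b$ on the copy of $S^{c_b}$ in block $b$, and let $\beta$ vanish elsewhere.

The stacked vector $g=(g_b)$ has norm $\sqrt{K/n}\to0$. Given the labels, $\Sigma$ is therefore within $o(1)$ of $\operatorname{diag}(1,\Gamma,\dots,\Gamma,I)$ in operator norm. In (a), $(\beta,\Sigma)\in\Theta(s,2q)$ and $S$ does not depend on the labels. In (b), the inactive columns are independent of the active ones, so $(\beta,\Sigma)\in\Theta_{\rm irr}(s,\kappa)$. In both cases $v$ is a function of $\mathbf X$ alone under the prior. Probabilities below include the draw of the labels.

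**Step 2: the Lasso.** Let $F_b$ be the support of $x_b$ in block $b$, and $F=\{1\}\cup\bigcup_bF_b$. Then $|F|\le2s$. Put $z_1=1$ and $z_{F_b}=(\Gamma x_b)_{F_b}$. The vector $d^0=(1-K/\sqrt n,x_1,\dots,x_K,0)$ satisfies $\mathbf Xd^0=D+\sum_bZ_bx_b$. Hence
$$\Sigma d^0=(1,\ \Gamma x_1+g_1,\ \dots,\ \Gamma x_K+g_K,\ 0).$$
It follows that $d=\Sigma_{FF}^{-1}z$ obeys $\|d-d_F^0\|\le C\|g\|=o(1)$. Moreover, $\max_l\Sigma_{ll}\le4$ and $\|\Sigma^{-1}\|\le4$. By properties 2 and 3, Lemma 1 applies, and it gives $\hat d_1=-(1+o_p(1))K/\sqrt n$. Since $\zeta_1=O_p(n^{-1/2})$, (1) and (7) yield
$$\tilde\beta_1(v)-\beta_1=(1+o_p(1))\frac{\lambda K}{\sqrt n}+\frac\lambda nv^\top Q+O_p\Big(\frac{\|v\|}n\Big).\tag{9}$$

It remains to show that the middle term cannot cancel the first. Since $\Gamma\succeq I/2$, we may write $Z_b=H_b+G_b$ with independent centered Gaussian summands, where $G_b$ has i.i.d. $N(0,1/2)$ entries in the leaf columns and zeros elsewhere. Let $\mathcal G$ be generated by $D$, the filler columns, and all $H_b$ and $G_b'=G_b+Dg_b^\top$. Then $\mathbf X$ and $v$ are $\mathcal G$-measurable. By Bayes' formula, the labels are independent given $\mathcal G$, and label $b$ has conditional probabilities proportional to
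$$\ell_{c,\omega}=\exp\big(2\omega D^\top G'_be_c/\sqrt n-\|D\|^2/n\big).$$

**Step 3: the conditional mean of $Q$.** We claim that
$$\mathsf E\|\mathsf E(Q\mid\mathcal G)\|\le C\sqrt n.\tag{10}$$
Put $w_b=Z_bx_b$, $\Pi_b=P^\perp_{F\setminus F_b}$ and $\tilde Q=\sum_b\Pi_bw_b$. Let $Z_b^F$ consist of the columns of $Z_b$ in $F_b$. The matrix $\mathbf X^0=(D,Z_1^F,\dots,Z_K^F)$ has the same column span as $\mathbf X_F$, and this span contains $Q-\tilde Q$. Since $\mathbf X_F^\top Q=nz$,
$$D^\top(Q-\tilde Q)=n,\qquad(Z_b^F)^\top(Q-\tilde Q)=nz_{F_b}-n(g_b)_{F_b}-(Z_b^F)^\top\Pi_bw_b.$$

Given the labels, $\Pi_b$ is independent of $Z_b$ and has rank $n'\ge n-2s$. The vector $(Z_b^F)^\top\Pi_bw_b$ therefore has mean $n'z_{F_b}$ and total variance
$$n'\big\{\operatorname{tr}(\Gamma_{F_bF_b})\,x_b^\top\Gamma x_b+\|z_{F_b}\|^2\big\}\le Cnm^2,$$
where $x_b^\top\Gamma x_b\le m$ by property 2. Summing over blocks and using (8) and $s^3\le n^2$,
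$$\mathsf E\|(\mathbf X^0)^\top(Q-\tilde Q)\|^2\le C(n^2+s^3+Knm^2)\le Cn^2.$$
Dividing by $s_{\min}(\mathbf X^0)$ and using (4) with the Cauchy–Schwarz inequality gives $\mathsf E\|Q-\tilde Q\|\le C\sqrt n$.

Given $\mathcal G$, $\Pi_b$ depends only on the other labels, while $w_b$ depends only on label $b$. Hence
$$\|\mathsf E(\tilde Q\mid\mathcal G)\|\le\sum_b\|\mathsf E(w_b\mid\mathcal G)\|.$$
When label $b$ is $(c,\omega)$, $w_b$ equals $w_{c,\omega}=\omega(H_bx^c+G_b'e_c)-D/\sqrt n$. Fix $D$ and $H_b$, and let $\mathsf E_0$ denote expectation when the leaf columns of $G_b'$ are i.i.d. $N(0,I_n/2)$. Relative to this law, $G_b'$ has density $(2r)^{-1}\sum_{c,\omega}\ell_{c,\omega}$. Therefore
$$\mathsf E\big\{\|\mathsf E(w_b\mid\mathcal G)\|\ \big|\ D,H_b\big\}=\mathsf E_0\Big\|\frac1r\sum_cU_c\Big\|,\qquad U_c=\frac12\sum_{\omega=\pm1}\ell_{c,\omega}w_{c,\omega}.$$

Under $\mathsf E_0$ the $U_c$ are independent, with mean $\frac12\sum_\omega\omega H_bx^c=0$. The square $\ell_{c,\omega}^2$ is $e^{2\|D\|^2/n}$ times the likelihood ratio of a shift by $2\omega D/\sqrt n$. By convexity,
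$$\mathsf E_0\|U_c\|^2\le e^{2\|D\|^2/n}\big(\|H_bx^c\|^2+n/2+\|D\|^2/n\big).$$
The right side has expectation at most $Cnm$. Thus
$$\sum_b\mathsf E\|\mathsf E(w_b\mid\mathcal G)\|\le CK\sqrt{nm/r}\le C\sqrt n$$
by (8), which proves (10).

**Step 4: the conditional variance.** Let $\bar v=v/\|v\|$. The vector $Q-\Pi_bQ=P_{F\setminus F_b}Q$ is determined by $\mathbf X_{F\setminus F_b}$ and $z_{F\setminus F_b}$. Given $\mathcal G$, it does not depend on label $b$. The Efron–Stein inequality gives
$$\operatorname{Var}(\bar v^\top Q\mid\mathcal G)\le\mathsf E\Big\{\sum_b(\bar v^\top\Pi_bQ)^2\ \Big|\ \mathcal G\Big\}.$$

For a unit vector $(t_b)$, the vector $y=\sum_bt_b\Pi_bQ$ lies in the span of $\mathbf X_F$. It satisfies $D^\top y=0$ and $\mathbf X_{F_b}^\top y=t_b\mathbf X_{F_b}^\top\Pi_b\mathbf X_{F_b}\hat d_{F_b}$. Using $\|y\|\le\|\mathbf X_F^\top y\|/s_{\min}(\mathbf X_F)$ and maximizing over $(t_b)$, we obtain
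$$\sum_b(\bar v^\top\Pi_bQ)^2\le2m\,\frac{s_{\max}^4(\mathbf X_F)}{s_{\min}^2(\mathbf X_F)}\max_{l\in F\setminus\{1\}}\hat d_l^2.$$
Here $|d_l|\le2$ for $l\ne1$. By (4), Lemma 1(a) and Hölder's inequality, the right side has expectation at most $Cnm$. Together with (10), this gives $\mathsf E|\bar v^\top Q|\le C\sqrt{nm}$.

**Step 5: conclusion.** Equation (9) now reads
$$\tilde\beta_1(v)-\beta_1=c_\lambda\sqrt L\,\Big\{(1+o_p(1))\frac Kn+O_p\Big(\sqrt m\,\frac{\|v\|}n\Big)\Big\}.$$
By (6), $\hat\sigma\to1$ in probability. Outside an event of vanishing probability, a length of at most $a_n$ thus implies $\|v\|/n\le Ca_n$. By (8), $\sqrt m\,a_n=o(K/n)$. The error then exceeds $K/n>a_n$, so the interval misses $\beta_1$. The prior average of the probability in (3) tends to zero, and so does its infimum. ♢

*Proof of Theorem 2.* Put $z=\operatorname{sign}\beta\in\{0,\pm1\}^p$. Let $\rho(e)$ be the Lasso residual for the response $\mathbf Xz+e$. It is the projection of that response on the convex set $\{y:\|\mathbf X^\top y\|_\infty\le n\lambda\}$, so it is 1-Lipschitz in $e$. Define
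$$\bar\rho=\mathsf E\{\rho(\epsilon)\mid\mathbf X\},\qquad\mathcal A=\{l:|X_l^\top\bar\rho|\ge n\lambda/2\},\qquad v=\frac{nP^\perp_{\mathcal A\setminus\{1\}}X_1}{\|P^\perp_{\mathcal A\setminus\{1\}}X_1\|^2}.$$
If the denominator vanishes, take $v=nX_1/\|X_1\|^2$. This is a sign rule. All statements below hold with high probability.

By (6), $\|\delta\|_\infty<1$, so $z+\delta$ and $\hat\beta=\beta+\delta$ have the same signs. The optimality conditions then give $Y-\mathbf X\hat\beta=\rho(\epsilon)$. Since $\max_l\|X_l\|^2\le2\kappa n$, Gaussian concentration and a union bound give
$$\|\mathbf X^\top\{\rho(\epsilon)-\bar\rho\}\|_\infty\le n\lambda/2.$$
Hence $S\subseteq\operatorname{supp}\hat\beta\subseteq\mathcal A$.

By (6) applied to the coefficient vector $z$, the conditional median of $\|\rho(\epsilon)-\epsilon\|$ given $\mathbf X$ is at most $C\lambda\sqrt{ns}$. This function of $\epsilon$ is 2-Lipschitz, so its conditional mean obeys a bound of the same order. Thus $\|\bar\rho\|\le C\lambda\sqrt{ns}$.

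The singular value bound of Section 6.1 and a union bound give $\|\mathbf X_I\|^2\le Cn$ for all $|I|\le n/L$. For any such $I\subseteq\mathcal A$,
$$|I|\,n^2\lambda^2/4\le\|\mathbf X_I^\top\bar\rho\|^2\le Cn^2\lambda^2s.$$
As $s=o(n/L)$, this forces $|\mathcal A|\le Cs$. A second union bound gives $s_{\min}^2(\mathbf X_I)\ge n/(2\kappa)$ for all $|I|\le Cs+1$. Therefore the denominator of $v$ is at least $n/(2\kappa)$, $\|v\|^2\le2\kappa n$, and $R(v)=0$. ♢

### 6.3 Technical details in Section 4

*Proof of Proposition 2.* Let $\vartheta\in\mathbb R^n$ be the residual of the population regression of $X_1$ on $\mathbf X_{-1}$. It is independent of $\mathbf X_{-1}$, and its entries have variance $\tau^2\ge1/\kappa$. Following Yi and Zhang (2022), compare the solution $v$ with $n\vartheta/(\vartheta^\top X_1)$. With high probability,
$$J(v)\le J_0:=\tau^{-2}\big\{2+4(C_1+C_2)\max_{l\ne1}\Sigma_{ll}\big\}.\tag{11}$$
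This bounds $\|v\|$ and $u_2$, and it gives $u_1\le C\sqrt{L/n}$.

Every subgradient $y$ of $\frac12\|w\|_\infty^2$ satisfies $\|y\|_1=\|w\|_\infty$ and $y^\top w=\|w\|_\infty^2$. The optimality conditions of (2) therefore provide $\mu$ and $\gamma$ with
$$v=\mu X_1-\mathbf X_{-1}\gamma,\qquad\|\gamma_{\mathcal A_i}\|_1=\frac{C_inu_i}L,\qquad\frac{\gamma_{\mathcal A_i}^\top\mathbf X_{\mathcal A_i}^\top v}n=u_i\|\gamma_{\mathcal A_i}\|_1.\tag{12}$$
Taking the inner product of the first identity with $v/n$ shows that $\mu=J(v)$. The vector $y=(\mu,-\gamma)$ thus has $\|\mathbf Xy\|\le C\sqrt n$ and $\|y\|_1\le C\sqrt{n/L}$. By (5), $\|\gamma\|\le C$. Finally,
$$u_1=\frac{L\|\gamma_{\mathcal A_1}\|_1}{C_1n}\le\frac{CL\sqrt{|\mathcal A_1|}}n.\qquad♢$$

*Proof of Theorem 3.* For (a), Lemma 1 with $F=S$ shows that $\hat\beta-\beta$ is supported on $S$ with high probability. Proposition 2 and (6) give
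$$|R(v)|\le u_1\|\hat\beta-\beta\|_1\le C(sL/n)^{3/2}.$$

For (b), put $k=s-1$, $\mathcal A_1=\{2,\dots,s\}$ and $e=\mathbf 1_k/\sqrt k$. Let the nuisance columns be independent, with variance $1$ on $\mathcal A_1$ and variance $\varsigma^2\le1$ on $\mathcal A_2$. Set $X_1=\mathbf X_{\mathcal A_1}e+\vartheta$ with an independent standard normal $\vartheta$. Let $\beta$ equal $1$ on $[s]$ and $0$ elsewhere.

The eigenvalues of $\Sigma_{SS}$ lie in $[1/3,3]$, and the inactive columns are independent of the active ones. Hence $(\beta,\Sigma)\in\Theta_{\rm irr}(s,\max\{3,\varsigma^{-2}\})$. In (11), $J_0=2+4(C_1+C_2)$ does not depend on $\varsigma$. All statements below hold with high probability.

Put $w=\mathbf X_{\mathcal A_1}^\top v/n$. By (12), $\gamma_{\mathcal A_1}=\mu e+\Delta$, where
$$\Delta=(\mathbf X_{\mathcal A_1}^\top\mathbf X_{\mathcal A_1})^{-1}\big\{\mu\mathbf X_{\mathcal A_1}^\top\vartheta-nw-\mathbf X_{\mathcal A_1}^\top\mathbf X_{\mathcal A_2}\gamma_{\mathcal A_2}\big\}.$$
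The first two terms contribute $O_p(\sqrt{k/n}+kL/n)=o_p(1)$ to $\|\Delta\|$. For the third, (11), (12) and $\|\gamma\|\le C$ place $\gamma_{\mathcal A_2}$ in
$$\mathcal T=\big\{y:\|y\|\le C,\ \|y\|_1\le\sqrt{C_2J_0n/L}\big\}.$$

For a standard Gaussian matrix $G$ with $k$ rows, Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) gives, with an absolute constant $c_0$,
$$\mathsf E\sup_{\mathcal T}\|Gy\|\le c_0\Big(\sqrt k\sup_{\mathcal T}\|y\|+\sqrt L\sup_{\mathcal T}\|y\|_1\Big).$$
The supremum has $O_p(1)$ fluctuations by Gaussian concentration. Given $\mathbf X_{\mathcal A_1}$, the matrix $P_{\mathcal A_1}\mathbf X_{\mathcal A_2}$ is $\varsigma G$ in an orthonormal basis of the range of $P_{\mathcal A_1}$. It follows that
$$\|\Delta\|\le c_0\varsigma\sqrt{C_2J_0}+o_p(1).$$
Also $\mu\ge\|v\|^2/n\ge n/\|X_1\|^2\ge1/3$. We fix $\varsigma=\varsigma(C_1,C_2)$ so small that $\|\Delta\|\le\mu/4$.

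Now $\|\gamma_{\mathcal A_1}\|_1\ge\mathbf 1_k^\top\gamma_{\mathcal A_1}\ge\frac34\mu\sqrt k$. By (12) and $\|w\|\le\sqrt k\,u_1$,
$$u_1\ge\frac{L\sqrt k}{4C_1n},\qquad\mu e^\top w=u_1\|\gamma_{\mathcal A_1}\|_1-\Delta^\top w\ge\frac12\mu\sqrt k\,u_1.$$
The second inequality says that $\mathbf 1_k^\top w\ge ku_1/2$.

Lemma 1 applies with $F=S$ and $z=\mathbf 1_s$. Since
$$\Sigma_{SS}^{-1}=\begin{pmatrix}1&-e^\top\\-e&I+ee^\top\end{pmatrix},$$
we have $d_{\mathcal A_1}=2\cdot\mathbf 1_k-e$. By (4), $\|\hat d-d\|=o_p(\sqrt k)$ and $\|\zeta\|=O_p(\sqrt{k/n})=o_p(\lambda\sqrt k)$. Hence (7) gives
$$R(v)=w^\top(\lambda\hat d-\zeta)_{\mathcal A_1}=2\lambda\mathbf 1_k^\top w+o_p(\lambda ku_1)\ge(1-o_p(1))\frac{\lambda Lk^{3/2}}{4C_1n}.$$
This proves the stated bound. Since $\|v\|^2\le J_0n$ and $\hat\sigma\to1$, the coverage tends to zero. ♢

## References

[1] Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli, 28*, 713–743.

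[2] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics, 37*, 1705–1732.

[3] Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics, 45*, 615–646.

[4] Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. *arXiv:2606.06368*.

[5] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review, 53*, 217–288.

[6] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research, 15*, 2869–2909.

[7] Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics, 46*, 2593–2622.

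[8] Li, S. (2020). Debiasing the debiased Lasso with bootstrap. *Electronic Journal of Statistics, 14*, 2298–2337.

[9] Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research, 11*, 2241–2259.

[10] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics, 43*, 991–1026.

[11] Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *The Annals of Statistics, 45*, 2133–2150.

[12] van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics, 42*, 1166–1202.

[13] Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*.

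[14] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[15] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory, 55*, 2183–2202.

[16] Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. *arXiv:2605.21360*.

[17] Yi, S. and Zhang, X. (2022). Projection-based inference for high-dimensional linear models. *Statistica Sinica, 32*.

[18] Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B, 76*, 217–242.

[19] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research, 7*, 2541–2563.
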